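\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\def\I{\mathbb{I}}
\def\J{\mathbb{J}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\U{\mathbb{U}}
\def\F{\mathcal{F}}
\def\H{\mathcal{H}}
\def\one{\mathbf{1}}
\def\Relu{\mathrm{Relu}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Inevitability of Adversarial Parameters in Deep Neural Networks:\\ A Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An adversarial parameter attack, introduced by Yu, Wang and Gao, slightly changes the parameters of a deep neural network (DNN) so that its accuracy survives and its robustness does not. This paper determines the classification tasks on which such attacks are inevitable, for DNNs with a fully connected first layer. First, for every DNN and every data distribution in high dimension, a rank-one change of the first layer keeps almost all robust predictions on normal samples and lowers the adversarial accuracy to chance level. Second, a task in dimension $n$ admits a safe DNN of quasi-polynomial width, at inverse-polylogarithmic perturbation sizes, if and only if its labels survive Gaussian noise of standard deviation $\sqrt n/\mathrm{polylog}(n)$ in every coordinate. This holds if and only if the task is solved with a margin by quasi-polynomially many nearest prototypes, and then one hidden layer suffices. Third, for a task that $2n$ neurons solve robustly, the least width that is safe against parameter perturbations of size $\gamma$ is $\exp(\Theta(\gamma^2n))$, whatever depth is allowed.

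\vskip10pt\noindent
{\bf Keywords.} Adversarial parameter attack, adversarial accuracy, randomized smoothing, nearest-prototype classifier, width lower bound.
\end{abstract}

\section{Introduction}

A DNN with high accuracy may misclassify inputs that differ imperceptibly from normal samples~\cite{Sz}. Defenses such as adversarial training~\cite{Ma} and randomized smoothing~\cite{Co} reduce this risk. Their guarantees concern one fixed set of parameters.

The parameters can be attacked as well~\cite{Liu,Ty}. Yu, Wang and Gao~\cite{YWG} showed that a small parameter change can remove the robustness of a DNN while leaving its accuracy intact, so that ordinary testing does not reveal the change. They called the result {\em adversarial parameters}. They proved existence under conditions on the weights and the data, and suggested that adversarial parameters are in some sense inevitable.

A theorem with conditions on the weights leaves the defender free to violate them by choosing another architecture or training method. Inevitability is therefore a question about the task: for which distributions does {\em some} robust DNN of reasonable size have no adversarial parameters? In this paper, the question is answered for $L_\infty$ perturbations of DNNs with a fully connected first layer, which is the setting of the theorems in~\cite{YWG}.

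\subsection{Contributions}

Let the samples lie in $[0,1]^n$ and let $N$ be the width of the first layer. Let $r$ be the $L_\infty$ radius of adversarial samples, and let $\gamma$ be the $L_\infty$ size of the parameter perturbation relative to the largest weight of the layer.

{\bf An attack without assumptions.} For every DNN and every distribution, a rank-one change of the first weight matrix lowers the adversarial accuracy at radius $r$ to nearly that of a constant classifier. It keeps almost every prediction that was robust at radius $\epsilon$, provided $\epsilon r\gg n^{-1/2}$ (Theorem~\ref{th-1}). For fixed $\epsilon$ and $r$, only a bounded number of columns need to change. For subgaussian data, with any labeling, the perturbation can instead have size $\gamma=O(r^{-1}\sqrt{\ln N/n})$.

{\bf A characterization.} The adversarial accuracy that a DNN can retain under attack is at most the best accuracy attainable after adding Gaussian noise of standard deviation
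$$\sigma\asymp \gamma r\sqrt{n/\ln(n+N)}$$
to each coordinate (Theorem~\ref{th-2}). For fixed $\gamma,r$ and polynomial width, this noise is far larger than the range of the data. Conversely, any accuracy that survives noise $\sqrt n/K$ is attained by a nearest-prototype classifier with a margin. It is also attained by a network with one hidden layer that tolerates {\em all} small parameter perturbations. Both have size $\exp(\mathrm{poly}(K))$, independent of $n$ (Theorems~\ref{th-3} and~\ref{th-4}). Together these results characterize the tasks on which adversarial parameters can be avoided (Theorem~\ref{th-5}).

{\bf Safety removes the advantage of depth.} Up to quasi-polynomial size, a safe DNN of any depth can be replaced by a safe network with one hidden layer. Moreover, for fixed $\gamma$ and $r$, a two-class task with an accurate safe DNN of polynomial width can be learned by a kernel method from polynomially many samples (Corollary~\ref{cor-ker}).

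{\bf The exact cost of safety.} For a simple task that $2n$ neurons solve with constant robustness radius, the least width of a safe DNN is $\exp(\Theta(\gamma^2n))$ (Theorem~\ref{th-6}). The lower bound holds at every depth, and one hidden layer attains it.

\subsection{Related work}

{\bf Parameter perturbation attacks.} The closest work is~\cite{YWG}. Its Theorem~4.2 treats one sufficiently wide hidden layer and data in a proper subspace, and gives adversarial samples with probability at least $1/2$. Its Theorem~4.4 treats deep networks whose hidden representations lie in proper subspaces, and decreases a linearized robustness measure. Both have further conditions on the weights. They preserve the outputs on normal samples exactly, whereas the attacks below may lose the samples that were already non-robust at a small radius.

Stealth attacks~\cite{Ty} plant a neuron that responds to a chosen trigger. Undetectable backdoors are constructed in~\cite{GKVZ,BRV} by an adversary who builds the model. Bounds on the weight perturbation needed to change a prediction are given in~\cite{Ts,ET}. To our knowledge, no earlier work characterizes the tasks that admit networks without adversarial parameters.

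{\bf Mathematical theories of adversarial samples.} Concentration of measure makes adversarial samples inevitable for certain distributions~\cite{Sh}. When the data lie in a subspace, gradient training leaves vulnerable directions outside it~\cite{MYV}, and this extends to any network with a linear first layer~\cite{RW}. The results here also cover data that span the whole space and have small, perfectly robust networks.

{\bf Randomized smoothing.} To certify an $L_\infty$ radius $r$, randomized smoothing needs noise of order $r\sqrt n$ per coordinate~\cite{Bl,Ku,Ya}. Those results limit one method of certification. Theorem~\ref{th-2} shows that nearly the same noise level limits every network that has to stay robust under parameter attacks.

{\bf Sources of the methods.} Rank-one perturbations along a direction that the data hardly excite are used in~\cite{YWG}. The gap between typical and adversarial correlation with a sign vector is the observation of~\cite{Go}. Hiding a sample by adding other samples is the symmetrization argument for arbitrarily varying channels~\cite{CN}. Measuring a function by the size of its set of gradients is due to~\cite{CD,El}. The variational bound on a supremum in Lemma~\ref{lem-grad} is the PAC-Bayesian method, as used in~\cite{AC}.

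\section{Adversarial parameters and safe networks}

\subsection{Adversarial parameters of DNNs}

Let $\I=[0,1]$ and $[m]=\{1,\dots,m\}$. A {\em task} is the distribution of a pair $(X,Y)\in\I^n\times[m]$. Its {\em chance level} is $p_*=\max_yP(Y=y)$. A DNN with parameters $\Theta=\{W_l,b_l\}_{l=1}^{L+1}$ is the map on $\R^n$ given by
$$x_l=\Relu(W_lx_{l-1}+b_l)\quad(l\in[L]),\qquad \F_\Theta(x_0)=W_{L+1}x_L+b_{L+1}\in\R^m .$$
Its label $\widehat\F_\Theta(x)$ is the first index of a largest output. The rows of $W_1$ are $w_1,\dots,w_N$, and $N$ is called the {\em width}. The later layers may have any size. The attacks use only the fact that the label is a Borel function of $W_1x$, so they apply to any architecture after the first matrix.

The accuracy and the adversarial accuracy at radius $r$ are
$$A(\Theta)=P\big(\widehat\F_\Theta(X)=Y\big),\qquad
R(\Theta,r)=P\big(\widehat\F_\Theta(x)=Y\text{ whenever }\|x-X\|_\infty\le r\big).$$
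As in~\cite{YWG}, the ball is not intersected with $\I^n$. This makes no difference if $X\in[r,1-r]^n$.

For a matrix, $\|W\|_\infty$ is the largest absolute value of an entry. Let $\H_\gamma(\Theta)$ be the set of all $\Theta_a=\{W_l',b_l'\}$ such that, for every $l$,
$$\|W_l'-W_l\|_\infty\le\gamma\|W_l\|_\infty,\qquad
\|b_l'-b_l\|_\infty\le\gamma\max\{\|W_l\|_\infty,\|b_l\|_\infty\}.$$
This is the $L_\infty$ ball of~\cite{YWG}, normalized in each layer. Some normalization is needed, because the parameters can be scaled up without changing the classifier.

\begin{define}\label{def-safe}
$\F_\Theta$ is {\em $(\gamma,r,\eta)$-safe at level $a$} if every $\Theta_a\in\H_\gamma(\Theta)$ with $A(\Theta_a)\ge R(\Theta,\gamma)-\eta$ satisfies $R(\Theta_a,r)\ge a$.
\end{define}

The attacker may thus lose accuracy $\eta$, plus the mass of the samples that already had adversarial samples within distance $\gamma$. For example, if $R(\Theta,r)\ge1-\eta$ and $\gamma\le r$, the attacker must keep accuracy $1-2\eta$. Taking $\Theta_a=\Theta$ shows that a safe DNN has $R(\Theta,r)\ge a$.

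\subsection{Properties of a task}

Throughout, $Z$ is a standard Gaussian vector in $\R^n$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

The {\em subgaussian constant} $\kappa$ of a task is the least number such that
$$\E e^{\ip{w}{X-\E X}}\le e^{\kappa^2\|w\|_2^2/2}\quad\text{for all }w\in\R^n.$$
By Hoeffding's lemma, $\kappa\le\sqrt n/2$ always, and $\kappa\le1/2$ if the coordinates are independent.

The {\em accuracy under noise} $\sigma$ is
$$B(\sigma)=\max_{f:\R^n\to[m]}P\big(f(X+\sigma Z)=Y\big).$$
The Bayes classifier attains the maximum, and randomized classifiers do no better. Hence $B$ is non-increasing.

Let $\U$ be the Euclidean unit ball and $\J=[-\frac12,\frac32]$. Write $\bar x=(x-\frac12\one)/\sqrt n$, where $\one$ is the all-ones vector. Then $\bar x\in\U$ for $x\in\J^n$, and $\|\bar x-\bar x'\|_2\le\|x-x'\|_\infty$.

\begin{define}
A {\em prototype classifier} is a finite set $Q\subset\U$ whose points carry labels in $[m]$. It {\em assigns $y$ to $x$ with margin $\mu$} if some $q_0\in Q$ with label $y$ satisfies
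$$\|\bar x-q\|_2^2\ge\|\bar x-q_0\|_2^2+\mu$$
for all $q\in Q$ with other labels.
\end{define}

\section{Algorithm}

Both attacks have the form below. They use no labels and no gradients, and they change only $W_1$.

\begin{algorithm}[H]
\caption{Rank-one adversarial parameter attack}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The matrix $W_1$, a radius $r$, an integer $k\in[n]$, and either an integer $t\ge2$ or a noise level $\sigma$.
\ENSURE A parameter set $\Theta_a$.
\STATE Draw $v$ uniformly from $\{-1,1\}^k\times\{0\}^{n-k}$, and put $\Pi=I-vv^T/k$.
\STATE Draw a shift $\xi$ by one of two rules.\\
\quad Mixing: $\xi=\Pi\sum_{i=2}^t(X_i-\E X)$, with independent normal samples $X_i$.\\
\quad Gaussian: $\xi=\sigma Z$.
\STATE Replace $W_1$ by $W_1+\Delta$, where $\Delta=\frac{2}{rk}(W_1\xi)v^T$.
\end{algorithmic}
\end{algorithm}

The attacked network satisfies
\begin{equation}\label{eq-shift}
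\F_{\Theta_a}(x)=\F_\Theta\Big(x+\frac{2\ip vx}{rk}\,\xi\Big).
\end{equation}
For a normal sample, $\ip vx$ is of order $\sqrt k$. The displacement in \eqref{eq-shift} is then small, and the robustness of the original network preserves the label. An input perturbation of size $r$ can make $\ip vx=rk/2$, which adds the whole shift $\xi$. The shift is chosen to erase the information about the label, so the later layers cannot recover it.

\section{Existence and non-existence of adversarial parameters}\label{sec-t}

The proofs are given in section~\ref{sec-p}.

\subsection{Adversarial parameters for every DNN and every task}

\begin{theorem}\label{th-1}
Consider any task and any DNN $\F_\Theta$. Let $\epsilon,r\in(0,1]$, let $k\in[n]$, let $t\ge2$ be an integer, and put $\beta=2\exp(-k\epsilon^2r^2/(32t^2))$. There is a matrix $\Delta$ of rank at most one, with at most $k$ nonzero columns, such that replacing $W_1$ by $W_1+\Delta$ gives
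$$A(\Theta_a)\ge R(\Theta,\epsilon)-\beta,\qquad R(\Theta_a,r)\le p_*+\frac2{\sqrt t}+\beta .$$
Moreover, for all $i$ and $j$,
\begin{equation}\label{eq-size}
|\Delta_{ij}|\le\frac{2\kappa\sqrt{2t\ln(2Nt)}}{rk}\,\|w_i\|_2 .
\end{equation}
\end{theorem}

\begin{cor}\label{cor-1}
Let $\eta\in(0,\frac12]$ and $t=\lceil16/\eta^2\rceil$. If $k\epsilon^2r^2\ge32t^2\ln(8/\eta)$, the attack gives $A(\Theta_a)\ge R(\Theta,\epsilon)-\eta$ and $R(\Theta_a,r)<p_*+\eta$.
\end{cor}

\begin{remark}
For fixed $\epsilon,r,\eta$, the number $k$ is independent of $n$. Every DNN can therefore be attacked by changing a fraction $O(1/n)$ of its first-layer weights, although these changes may be large. With $k=n$ and fixed $\eta$, one may take $\epsilon=r=O(n^{-1/4})$, or $r$ fixed and $\epsilon=O(n^{-1/2})$. The level $p_*$ cannot be lowered, as a constant classifier shows.
\end{remark}

\begin{cor}\label{cor-2}
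Let $\gamma,r\in(0,1]$, $\eta\in(0,\frac12]$ and $t=\lceil16/\eta^2\rceil$. Suppose that $n\gamma^2r^2\ge32t^2\ln(8/\eta)$. Every DNN that is $(\gamma,r,\eta)$-safe at level $p_*+\eta$ has width
$$N>\frac1{2t}\exp\Big(\frac{\gamma^2r^2n}{8t\kappa^2}\Big).$$
\end{cor}

When $\kappa$ is bounded, no labeling can thus be safely predicted above chance at subexponential width.

\subsection{The tasks on which adversarial parameters can be avoided}

Corollary~\ref{cor-2} says little when $\kappa$ is of order $\sqrt n$, as for clustered data. The next theorem bounds the size of the perturbation for every task.

\begin{theorem}\label{th-2}
Consider any task and any DNN $\F_\Theta$ of width $N$. Let $\gamma,r\in(0,1]$ and $\eta\in(0,\frac12]$ satisfy $nr^2\ge8\ln(4/\eta)$, and put
\begin{equation}\label{eq-sigma}
\sigma=\frac{\gamma r\sqrt n}{4\sqrt{\ln(4/\eta)\,\ln(4(n+N)/\eta)}} .
\end{equation}
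There is a matrix $\Delta$ of rank at most one, with $|\Delta_{ij}|\le\gamma\|w_i\|_2/\sqrt n$, such that replacing $W_1$ by $W_1+\Delta$ gives $\Theta_a\in\H_\gamma(\Theta)$ and
$$A(\Theta_a)\ge R(\Theta,\gamma)-\eta,\qquad R(\Theta_a,r)\le B(\sigma)+\eta .$$
In particular, if $\F_\Theta$ is $(\gamma,r,\eta)$-safe at level $a$, then $B(\sigma)\ge a-\eta$.
\end{theorem}

Each weight moves by at most $\gamma$ times the root mean square of its row. The perturbation therefore also has relative size at most $\gamma$ in the Euclidean norm of each row and in the Frobenius norm.

The next two theorems give the converse. None of their bounds depends on $n$.

\begin{theorem}\label{th-3}
Consider any task. Let $K\ge1$ with $K^2\ge\ln(2m)$, let $\eta\in(0,\frac12]$, and put $r=\eta/(4K)$. There is a prototype classifier with $\ln|Q|\le CK^8/\eta^6$ that has the following property. With probability at least $B(\sqrt n/K)-\eta$ over $(X,Y)$, it assigns $Y$ with margin $r^2$ to every $x$ with $\|x-X\|_\infty\le r$.
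\end{theorem}

\begin{theorem}\label{th-4}
Let $Q$ be a prototype classifier, $\mu\in(0,1]$ and $\gamma=\mu^2/3000$. There is a network $\F_\Theta$ with one hidden layer and $\ln N\le C\mu^{-1}\ln(2|Q|/\mu)$ that has the following property. If $Q$ assigns $y$ to $x\in\J^n$ with margin $\mu$, then $\widehat\F_{\Theta_a}(x)=y$ for all $\Theta_a\in\H_\gamma(\Theta)$.
\end{theorem}

In Theorem~\ref{th-4}, all weights and biases of both layers may be perturbed, and the attacker need not preserve accuracy. The main result follows from these three theorems.

\begin{theorem}\label{th-5}
Fix $m$ and $a\in[0,1]$, and let a task on $\I^n\times[m]$ be given for each $n$. The following statements are equivalent. Each is to be read with the prefix ``for every $\eta\in(0,\frac12]$ there is $s\ge1$ such that, for $K=(\ln n)^s$ and all large $n$''.
\begin{description}
\item[$S_1$.] Some DNN of width at most $e^K$, and of any depth, is $(1/K,1/K,\eta)$-safe at level $a-\eta$.
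\item[$S_2$.] $B(\sqrt n/K)\ge a-\eta$.
\item[$S_3$.] Some prototype classifier with $|Q|\le e^K$ assigns $Y$ with margin $1/K$ to all points within $L_\infty$ distance $1/K$ of $X$, with probability at least $a-\eta$.
\item[$S_4$.] Some network $\F_\Theta$ with one hidden layer of width at most $e^K$ satisfies $R(\Theta_a,1/K)\ge a-\eta$ for all $\Theta_a\in\H_{1/K}(\Theta)$.
\end{description}
\end{theorem}

For fixed $\gamma,r,\eta$, one consequence of safety holds with only a polynomial loss.

\begin{cor}\label{cor-ker}
In Theorem~\ref{th-2}, let $m=2$ and let $\F_\Theta$ be $(\gamma,r,\eta)$-safe at level $1-\alpha$. Minimize the empirical hinge loss over the unit ball of the reproducing kernel Hilbert space of $\exp(\ip x{x'}/\sigma^2)$, using at least
$$\frac4{\eta^2}\Big(\frac{4(n+N)}\eta\Big)^{16\ln(4/\eta)/(\gamma r)^2}$$
samples. The resulting classifier has expected error at most $2\alpha+3\eta$.
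\end{cor}

\subsection{Sharpness of the bounds}

For fixed small $\gamma,r,\eta$, the noise level \eqref{eq-sigma} is optimal up to a constant factor. This follows by taking $M\ge n$ in the next statement.

\begin{cor}\label{cor-opt}
Let $2\le M\le e^{n/8}$ be an integer. There is a two-class task with $B(\sqrt{2n/\ln M})\le\frac12+M^{-1/4}$ and a network $\F_\Theta$ of width at most $M^C$ such that $R(\Theta_a,\frac18)=1$ for all $\Theta_a\in\H_c(\Theta)$.
\end{cor}

The exponent in Corollary~\ref{cor-2} also has the right order in $\gamma$ and $n$. Let $n=2d$ and write $x=\frac12\one+(u,u')$ with $u,u'\in\R^d$. The {\em texture task} has two equally likely classes. In class~1, $u$ is uniform on $\{-\frac14,\frac14\}^d$ and $u'=0$. In class~2, the two halves are exchanged. The network with outputs $(\|u\|_1,\|u'\|_1)$ has $2n$ hidden neurons, and its adversarial accuracy is $1$ at every radius below $1/8$.

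\begin{theorem}\label{th-6}
There is an absolute constant $r_0>0$ such that the following hold for the texture task.
\begin{enumerate}
\item For $n\ge3200$ and $0<\gamma\le1/160$, some network with one hidden layer of width at most $n\,e^{C(1+\gamma^2n)}$ has $R(\Theta_a,r_0)=1$ for all $\Theta_a\in\H_\gamma(\Theta)$.
\item Fix $r\in(0,r_0]$ and $\eta\in(0,\frac12]$. For large $n$ and $\sqrt{\ln n/n}\le\gamma\le1/160$, the least width of a DNN of any depth that is $(\gamma,r,\eta)$-safe at level $\frac12+\eta$ is $\exp(\Theta(\gamma^2n))$.
\end{enumerate}
\end{theorem}

\section{Proofs for the theorems in section \ref{sec-t}}\label{sec-p}

\subsection{Proofs of Theorems \ref{th-1} and \ref{th-2}}

For $v$ and $\Pi$ as in Algorithm~\ref{alg}, define
$$\pi(x)=\Pi x+\frac r2v=x+\Big(\frac r2-\frac{\ip vx}k\Big)v,\qquad
\varphi(\xi)=P\big(\widehat\F_\Theta(\pi(X)+\xi)=Y\big).$$
The map $\pi$ is the orthogonal projection onto the hyperplane $\ip vx=rk/2$.

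\begin{lemma}\label{lem-trig}
Let $r,\epsilon,h>0$, $k\in[n]$ and $\beta=2\exp(-kr^2\min\{1,\epsilon/h\}^2/8)$. There is $v\in\{-1,1\}^k\times\{0\}^{n-k}$ such that, for every $\xi$ with $\|\xi\|_\infty\le h$, step 3 of Algorithm~\ref{alg} gives
$$A(\Theta_a)\ge R(\Theta,\epsilon)-\beta,\qquad R(\Theta_a,r)\le\varphi(\xi)+\beta .$$
\end{lemma}

\begin{proof}
Put $\tau=\frac{rk}2\min\{1,\epsilon/h\}$. For fixed $x\in\I^n$ and random $v$, Hoeffding's inequality gives $P(|\ip vx|>\tau)\le2e^{-\tau^2/(2k)}=\beta$. By averaging, some fixed $v$ satisfies $P(|\ip vX|>\tau)\le\beta$.

Suppose that $|\ip vX|\le\tau$. The displacement in \eqref{eq-shift} at $x=X$ has $L_\infty$ norm at most $2\tau h/(rk)\le\epsilon$. If $\F_\Theta$ is correct on the $\epsilon$-ball around $X$, then $\F_{\Theta_a}$ is correct at $X$. This proves the first inequality.

On the same event, $|\ip vX|/k\le r/2$, so $\|\pi(X)-X\|_\infty\le r$. By \eqref{eq-shift}, $\F_{\Theta_a}(\pi(X))=\F_\Theta(\pi(X)+\xi)$. Hence $\F_{\Theta_a}$ can be correct on the $r$-ball around $X$ only if $\widehat\F_\Theta(\pi(X)+\xi)=Y$. This proves the second inequality.
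\end{proof}

\begin{lemma}\label{lem-avg}
Let $\xi$ be random with $\E\varphi(\xi)\le b$, and let $P(\xi\in\mathcal E)\ge1-\delta>0$. Then some $\xi\in\mathcal E$ has $\varphi(\xi)\le b+\delta$.
\end{lemma}

\begin{proof}
Since $\varphi\ge0$, some $\xi\in\mathcal E$ has $(1-\delta)\varphi(\xi)\le b$. Now use $\varphi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-1}]
Take $v$ from Lemma~\ref{lem-trig} with $h=2t$, which gives the stated $\beta$. Let $(X_i,Y_i)$, $i\in[t]$, be independent samples, and define $\xi$ from $X_2,\dots,X_t$ by the mixing rule. Since $\|\Pi u\|_\infty\le2\|u\|_\infty$ for all $u$, we have $\|\xi\|_\infty\le2t$. The vector
$$S=\pi(X_1)+\xi=\pi(\E X)+\Pi\sum_{i=1}^t(X_i-\E X)$$
is a symmetric function of the $t$ samples. Therefore $P(\widehat\F_\Theta(S)=Y_i)$ is the same for all $i$.

Let $p\in\R^m$ be the law of $Y$, and let $\hat p$ be the empirical law of $Y_1,\dots,Y_t$. We have $\E\|\hat p-p\|_2^2=\sum_yp_y(1-p_y)/t\le1/t$. Thus
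$$\E\varphi(\xi)=\frac1t\sum_{i=1}^tP\big(\widehat\F_\Theta(S)=Y_i\big)\le\E\max_y\hat p_y\le p_*+\E\|\hat p-p\|_2\le p_*+\frac1{\sqrt t}.$$

Since $\|\Pi w_i\|_2\le\|w_i\|_2$, the variable $\ip{w_i}\xi$ is subgaussian with variance proxy at most $t\kappa^2\|w_i\|_2^2$. By a union bound, with probability at least $1-1/t$,
$$|\ip{w_i}\xi|\le\kappa\sqrt{2t\ln(2Nt)}\,\|w_i\|_2\quad\text{for all }i\in[N].$$
Lemma~\ref{lem-avg} gives such a $\xi$ with $\varphi(\xi)\le p_*+2/\sqrt t$. Lemma~\ref{lem-trig} then gives both accuracy bounds, and \eqref{eq-size} follows from $|\Delta_{ij}|\le2|\ip{w_i}\xi|/(rk)$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor-1} and~\ref{cor-2}]
In Corollary~\ref{cor-1}, we have $\beta\le\eta/4$ and $2/\sqrt t\le\eta/2$, which proves it. For Corollary~\ref{cor-2}, apply this with $k=n$ and $\epsilon=\gamma$. Safety forces $\Theta_a\notin\H_\gamma(\Theta)$. Since $\|w_i\|_2\le\sqrt n\|W_1\|_\infty$, inequality \eqref{eq-size} gives $2\kappa\sqrt{2t\ln(2Nt)}>\gamma r\sqrt n$. Solving for $N$ proves the claim.
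\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-2}]
Put $\lambda=\ln(4(n+N)/\eta)$ and
$$h=\sigma\sqrt{2\lambda}=\frac{\gamma r\sqrt n}{\sqrt{8\ln(4/\eta)}}.$$
Take $v$ from Lemma~\ref{lem-trig} with $k=n$ and $\epsilon=\gamma$. Both $nr^2/8$ and $nr^2\gamma^2/(8h^2)$ are at least $\ln(4/\eta)$, so $\beta\le\eta/2$.

Draw $\xi$ by the Gaussian rule. With probability at least $1-2(n+N)e^{-\lambda}=1-\eta/2$,
\begin{equation}\label{eq-good}
\|\xi\|_\infty\le h\quad\text{and}\quad|\ip{w_i}\xi|\le h\|w_i\|_2\ \text{ for all }i\in[N].
\end{equation}
Let $Z'$ be an independent copy of $Z$. Since $\Pi$ is an orthogonal projection, $\Pi Z+(I-\Pi)Z'$ is standard Gaussian. Jointly with $Y$, the vector $\pi(X)+\xi$ therefore has the same law as
$$\pi(X+\sigma Z)+\sigma(I-\Pi)Z'.$$
This is a randomized function of $X+\sigma Z$, so $\E\varphi(\xi)\le B(\sigma)$.

By Lemma~\ref{lem-avg}, some $\xi$ satisfies \eqref{eq-good} and $\varphi(\xi)\le B(\sigma)+\eta/2$. Lemma~\ref{lem-trig} gives both accuracy bounds. Finally,
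$$|\Delta_{ij}|\le\frac{2h\|w_i\|_2}{rn}\le\frac{\gamma\|w_i\|_2}{\sqrt n}\le\gamma\|W_1\|_\infty,$$
so $\Theta_a\in\H_\gamma(\Theta)$.
\end{proof}

\subsection{Proofs of Theorems \ref{th-3}, \ref{th-4} and \ref{th-5}}

The Gaussian width of a bounded set $T\subset\R^n$ is $\omega(T)=\E\sup_{g\in T}\ip Zg$. It does not change when $T$ is replaced by its closed convex hull. Sudakov's inequality~\cite[Theorem~3.18]{LT} states that every $\delta$-separated set $Q\subset T$ satisfies $\ln|Q|\le C\omega(T)^2/\delta^2$.

The first lemma shows that the gradients of a strongly smoothed function form a set whose Gaussian width is bounded independently of the dimension.

\begin{lemma}\label{lem-grad}
Let $\phi_1,\dots,\phi_m:\R^n\to[0,1]$ be Borel functions, let $K>0$ with $K^2\ge\ln(2m)$, and put $G_y(u)=\E\phi_y(u+Z/K)$. Then $\|\nabla G_y\|_2\le K/2$ everywhere, and the set
$$T=\{\pm\nabla G_y(u):u\in\U,\ y\in[m]\}$$
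satisfies $\omega(T)\le\frac52K^2$.
\end{lemma}

\begin{proof}
The gradient bound is standard~\cite{Sa}. Indeed, $\nabla G_y(u)=K\,\E[\phi_y(u+Z/K)Z]$, so for every unit vector $e$,
$$\ip e{\nabla G_y(u)}\le K\,\E\max\{\ip eZ,0\}=K/\sqrt{2\pi}.$$

Now split the smoothing into two equal steps. Let $\nu_u$ be the Gaussian law with mean $u$ and covariance $I/(2K^2)$, and put $\psi_y(u)=\int\phi_y\,d\nu_u$. The computation above gives $\|\nabla\psi_y\|_2\le K/\sqrt\pi\le K$. Also,
$$\nabla G_y(u)=\int\nabla\psi_y\,d\nu_u,\qquad \mathrm{KL}(\nu_u\,\|\,\nu_0)=K^2\|u\|_2^2 .$$
The Donsker--Varadhan inequality states that $\int f\,d\nu_u\le\mathrm{KL}(\nu_u\|\nu_0)+\ln\int e^fd\nu_0$ for bounded $f$. For fixed $Z$, apply it to $f=\pm\ip Z{\nabla\psi_y}$. This gives
$$\sup_{g\in T}\ip Zg\le K^2+\ln\sum_{y\in[m]}\ \sum_{\varsigma=\pm1}\int e^{\varsigma\ip Z{\nabla\psi_y(z)}}\,d\nu_0(z).$$
Take the expectation over $Z$ and move it inside the logarithm by Jensen's inequality. Each exponential has expectation at most $e^{K^2/2}$. Hence $\omega(T)\le K^2+\ln(2m)+K^2/2\le\frac52K^2$.
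\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-3}]
{\em Step 1: a labeling of $\R^n$.} Let $f$ attain $B=B(\sqrt n/K)$. For $0\le y\le m$, put
$$G_y(u)=P\big(f(\tfrac12\one+\sqrt n(u+Z/K))\le y\big).$$
Then $0=G_0\le G_1\le\dots\le G_m=1$ and $\E[G_Y(\bar X)-G_{Y-1}(\bar X)]=B$. For $\theta$ uniform on $(0,1)$ and independent of $(X,Y)$, the event
\begin{equation}\label{eq-theta}
G_{Y-1}(\bar X)+\eta/2\le\theta\le G_Y(\bar X)-\eta/2
\end{equation}
has probability at least $B-\eta$. Fix $\theta\in(0,1)$ for which this remains true. Give each $q\in\R^n$ the unique label $y$ with $G_{y-1}(q)\le\theta<G_y(q)$.

{\em Step 2: the prototypes.} Let $T$ be the set in Lemma~\ref{lem-grad}, and let $\mathcal C$ be the closed convex hull of $(2/\eta)T$. It is symmetric, contains $0$, and has $\omega(\mathcal C)\le5K^2/\eta$. Let $Q$ be a maximal $r^2$-separated subset of $\mathcal C\cap\U$, labeled as in Step~1. Sudakov's inequality gives $\ln|Q|\le CK^8/\eta^6$.

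{\em Step 3: projection onto $\mathcal C$ nearly preserves each $G_y$.} Let $u\in\U$, and let $p$ be its nearest point in $\mathcal C$. Since $0\in\mathcal C$, both $\|p\|_2$ and $\|u-p\|_2$ are at most $1$. By convexity,
\begin{equation}\label{eq-proj}
\ip{u-p}{q-p}\le0\quad\text{for all }q\in\mathcal C.
\end{equation}
Thus $\ip{u-p}q\le\ip{u-p}p\le\|p\|_2-\|p\|_2^2\le1/4$ for $q\in\mathcal C$. It follows that $|\ip{u-p}g|\le\eta/8$ for all $g\in T$. The segment from $p$ to $u$ lies in $\U$, so the mean value theorem gives
\begin{equation}\label{eq-close}
|G_y(u)-G_y(p)|\le\eta/8\quad\text{for all }y.
\end{equation}

{\em Step 4: the margin.} Suppose that \eqref{eq-theta} holds and $\|x-X\|_\infty\le r$. Then $x\in\J^n$, so Step~3 applies to $u=\bar x$. If $\|q-p\|_2<2r$, then \eqref{eq-close} and the gradient bound give, for all $y$,
$$|G_y(q)-G_y(\bar X)|<\frac K2\cdot2r+\frac\eta8+\frac K2\cdot r=\frac\eta2 .$$
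By \eqref{eq-theta}, such a point $q$ has label $Y$. Hence every $q\in Q$ with another label has $\|q-p\|_2\ge2r$, and \eqref{eq-proj} gives
$$\|u-q\|_2^2\ge\|u-p\|_2^2+\|p-q\|_2^2\ge\|u-p\|_2^2+4r^2 .$$
By maximality, some $q_0\in Q$ has $\|q_0-p\|_2\le r^2<2r$. Its label is $Y$, and
$$\|u-q_0\|_2^2\le(\|u-p\|_2+r^2)^2\le\|u-p\|_2^2+3r^2 .$$
The margin is therefore at least $r^2$.
\end{proof}

Call a network with one hidden layer a {\em voting network} if each hidden neuron has a label, and output $y$ is the sum of the neurons with label $y$. Thus $W_2$ has entries in $\{0,1\}$ and $b_2=0$.

\begin{lemma}\label{lem-vote}
Let $\F_\Theta$ be a voting network, $\gamma\le1/10$ and $\Theta_a\in\H_\gamma(\Theta)$. At an input $x$, let $H$ be the total activation under $\Theta_a$ of the neurons with label $y$, and let $H'$ be that of all other neurons. If $H\ge1$ and $H'\le H/4$, then $\widehat\F_{\Theta_a}(x)=y$.
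\end{lemma}

\begin{proof}
The perturbation of the output layer changes each output by at most $\gamma(H+H'+1)$. Output $y$ therefore exceeds each other output by at least $H-H'-2\gamma(H+H'+1)\ge\frac34H-\frac9{20}H>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-4}]
Higher scores will be given priority by repeating neurons. This keeps all weights, and hence the allowed perturbations, small.

{\em The network.} For $q\in Q$, let $a_q=2q/\sqrt n$ and
$$s_q(x)=\ip{a_q}{x-\tfrac12\one}-\|q\|_2^2=\|\bar x\|_2^2-\|\bar x-q\|_2^2 .$$
On $\J^n$ we have $-3\le s_q\le1$. Obtain $\tilde s_q$ from $s_q$ by setting to zero the entries of $a_q$ whose absolute value exceeds $96/(\mu n)$. Since $\|a_q\|_2^2\le4/n$, these entries have total absolute value at most $\mu/24$. Hence $|\tilde s_q-s_q|\le\mu/24$ on $\J^n$.

Put $M=\lceil400|Q|/\mu\rceil$ and $\theta_j=-4+j\mu/4$. For each $q\in Q$ and each integer $0\le j\le20/\mu$, take $M^j$ copies of the neuron $\Relu(\tilde s_q(x)-\theta_j)$, with the label of $q$. The resulting voting network has $N\le2|Q|M^{20/\mu}$, as required.

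{\em Effect of a perturbation.} We have $\|W_1\|_\infty\le96/(\mu n)$. Since $\|a_q\|_1\le2$ and $|\theta_j|\le4$, we also have $\|b_1\|_\infty\le6$. For $x\in\J^n$, a perturbation in $\H_\gamma(\Theta)$ changes each pre-activation by at most
$$\gamma\cdot\frac{96}{\mu n}\cdot\frac{3n}2+\gamma\cdot\frac{96}\mu=\frac{240\gamma}\mu\le\frac\mu{12}.$$
Every perturbed copy of neuron $(q,j)$ therefore has pre-activation within $\mu/8$ of $s_q(x)-\theta_j$.

{\em The vote.} Suppose that $Q$ assigns $y$ to $x$ with margin $\mu$ by means of $q_0$. Put $s^*=s_{q_0}(x)$, and let $j^*$ be the largest integer with $\theta_{j^*}\le s^*-\mu/4$. Then $1\le j^*\le20/\mu$ and $\theta_{j^*}>s^*-\mu/2$. The copies of $(q_0,j^*)$ give
$$H\ge M^{j^*}\mu/8\ge1 .$$
If $q$ has another label, then $s_q(x)\le s^*-\mu$, so all copies of $(q,j)$ with $j\ge j^*$ are inactive. Every activation is at most $6$. Therefore
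$$H'\le6|Q|\sum_{j<j^*}M^j\le12|Q|M^{j^*-1}\le0.03\,\mu M^{j^*}\le H/4 .$$
Lemma~\ref{lem-vote} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-5}]
Assume $S_1$. Theorem~\ref{th-2} with $\gamma=r=1/K$ gives $B(\sigma)\ge a-2\eta$. Since $N\le e^K$ and $K\ge\ln n$, formula \eqref{eq-sigma} gives $\sigma\ge\sqrt n/K^3$ for large $n$. As $B$ is non-increasing and $\eta$ is arbitrary, $S_2$ follows.

Theorem~\ref{th-3} shows that $S_2$ implies $S_3$, and Theorem~\ref{th-4} shows that $S_3$ implies $S_4$. In each step, $K$ is replaced by a fixed power of $K$. Finally, $S_4$ implies $S_1$ by Definition~\ref{def-safe}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor-ker} and \ref{cor-opt}}

Write the two labels as $\pm1$. Let $\nu$ be the law of $\sigma Z$. The density of $x+\sigma Z$ with respect to $\nu$ is
$$\Phi_x(z)=\exp\Big(\frac{\ip zx}{\sigma^2}-\frac{\|x\|_2^2}{2\sigma^2}\Big),
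\qquad\text{and}\qquad \ip{\Phi_x}{\Phi_{x'}}_{L^2(\nu)}=e^{\ip x{x'}/\sigma^2}.$$
In particular, $\|\Phi_x\|_{L^2(\nu)}^2\le\Lambda:=e^{n/\sigma^2}$ for $x\in\I^n$.

\begin{proof}[Proof of Corollary~\ref{cor-ker}]
Let $f:\R^n\to\{-1,1\}$ attain $B(\sigma)$, and put $g(x)=\E f(x+\sigma Z)=\ip f{\Phi_x}_{L^2(\nu)}$. The kernel norm of $g$ is at most $1$. Since $|g|\le1$, its hinge loss is
$$\E[1-Yg(X)]=2(1-B(\sigma))\le2(\alpha+\eta),$$
by Theorem~\ref{th-2}. Empirical minimization of a $1$-Lipschitz loss over the unit ball, from $s$ samples with squared feature norm at most $\Lambda$, has expected excess loss at most $2\sqrt{\Lambda/s}$~\cite[Chapter~26]{SB}. By \eqref{eq-sigma}, the stated sample size is $4\Lambda/\eta^2$, so this excess is at most $\eta$. The hinge loss bounds the classification error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-opt}]
A Hamming ball of radius $n/4$ covers a fraction at most $e^{-n/8}$ of $\{0,1\}^n$. A greedy choice therefore gives points $x_1,\dots,x_M\in\{0,1\}^n$ with $\|\bar x_i-\bar x_j\|_2\ge1/2$ for $i\ne j$. Let $X$ be uniform on these points, and let $x_i$ have label $y_i$.

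For any labels, the prototypes $\bar x_i$ assign $y_i$ to all points within $L_\infty$ distance $1/8$ of $x_i$, with margin $(3/8)^2-(1/8)^2=1/8$. Theorem~\ref{th-4} gives the network.

For $\sigma^2=2n/\ln M$ we have $\Lambda=\sqrt M$, and
$$2B(\sigma)-1=\Big\|\frac1M\sum_iy_i\Phi_{x_i}\Big\|_{L^1(\nu)}\le\Big\|\frac1M\sum_iy_i\Phi_{x_i}\Big\|_{L^2(\nu)}.$$
For independent uniform labels, the square of the right side has mean at most $\Lambda/M=M^{-1/2}$. Some labeling therefore gives the claimed bound.
\end{proof}

\subsection{Proof of Theorem \ref{th-6}}

\begin{proof}
For part 1, put $s=\max\{2\gamma n,\sqrt d\}$, so that $\sqrt d\le s\le d/40$. Let $z$ be uniform on $\{-1,1\}^d$.

{\em Step 1: two expectations.} Suppose that $|u_j|\ge1/5$ for all $j$. To bound $P(\ip zu\ge4s)$, we may assume by symmetry that $u_j\ge1/5$. The events $\sum_jz_j\ge20s$ and $\sum_j(u_j-\frac15)z_j\ge0$ are increasing, and together they imply $\ip zu\ge4s$. The second event has probability at least $1/2$. For the first, use the standard binomial estimate $P(\sum_jz_j\ge b)\ge ce^{-Cb^2/d}$ for $0\le b\le d/2$. By Harris's inequality for increasing events, and since $s^2\ge d$, there is an absolute constant $C_1$ with
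$$P(\ip zu\ge4s)\ge\rho:=e^{-C_1s^2/d}.$$
Hence
\begin{equation}\label{eq-low}
\E\,\Relu(\ip zu-3s)\ge s\rho .
\end{equation}
Let $r_0=\min\{1/20,(2C_1)^{-1/2}\}$. If $\|u'\|_\infty\le r_0$, Hoeffding's inequality gives
\begin{equation}\label{eq-up}
\E\,\Relu(\ip z{u'}-s)\le\int_s^\infty e^{-b^2/(2r_0^2d)}\,db\le\frac{r_0^2d}s\,e^{-s^2/(2r_0^2d)}\le\frac{s\rho}{400}.
\end{equation}

{\em Step 2: sampling.} Let $z^{(1)},\dots,z^{(M)}$ be independent copies of $z$, where $M=\lceil6400d/\rho^2\rceil$. For $b\ge0$, the function $\Relu(\cdot-b)$ is $1$-Lipschitz and vanishes at $0$. Symmetrization and contraction~\cite[Lemma~6.3 and Theorem~4.12]{LT} each cost a factor $2$, and give
$$\E\sup_{\|u\|_2\le\sqrt d}\Big|\frac1M\sum_i\Relu(\ip{z^{(i)}}u-b)-\E\,\Relu(\ip zu-b)\Big|
\le\frac{4\sqrt d}M\,\E\Big\|\sum_iz^{(i)}\Big\|_2\le\frac{4d}{\sqrt M}.$$
We can therefore fix the $z^{(i)}$ so that the supremum is at most $8d/\sqrt M\le s\rho/10$ for both $b=s$ and $b=3s$.

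{\em Step 3: the network.} Take the voting network with outputs
$$\sum_i\Relu(\ip{z^{(i)}}u-2s)\qquad\text{and}\qquad\sum_i\Relu(\ip{z^{(i)}}{u'}-2s).$$
Since $s^2/d=\max\{8\gamma^2n,1\}$, its width is $2M\le n\,e^{C(1+\gamma^2n)}$. As a function of $x$, it has $\|W_1\|_\infty=1$ and $\|b_1\|_\infty\le d/2+2s\le n$. On $\I^n$, a perturbation in $\H_\gamma(\Theta)$ thus changes each pre-activation by at most $2\gamma n\le s$.

Let $x$ be within distance $r_0$ of a sample of class~1. Then $x\in\I^n$, $|u_j|\ge1/5$ for all $j$, and $\|u'\|_\infty\le r_0$. By \eqref{eq-low}, \eqref{eq-up} and Step~2,
$$H\ge\sum_i\Relu(\ip{z^{(i)}}u-3s)\ge0.9Ms\rho\ge1,$$
$$H'\le\sum_i\Relu(\ip{z^{(i)}}{u'}-s)\le0.11Ms\rho\le H/4 .$$
Lemma~\ref{lem-vote} gives label $1$. Class~2 is symmetric, which proves part~1.

For part~2, the upper bound follows from part~1 and $\ln n\le\gamma^2n$. Both classes have mean $\frac12\one$ and subgaussian constant at most $1/4$, so $\kappa\le1/4$. Also $p_*=1/2$ and $\gamma^2n\to\infty$. Corollary~\ref{cor-2} gives the lower bound.
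\end{proof}

\section{Conclusion}

Whether adversarial parameters can be avoided is a property of the task. Up to quasi-polynomial size, they can be avoided exactly when the labels survive noise of nearly order $\sqrt n$ per coordinate, or equivalently when nearest prototypes solve the task with a margin. On other tasks, no choice of depth or training method removes them.

The attacks need a first layer whose entries can be changed freely, so they do not cover convolutional first layers with tied weights. They also need not be small in spectral norm or in the entrywise ratio $|\Delta_{ij}|/|(W_1)_{ij}|$, which is used in the experiments of~\cite{YWG}. The results are asymptotic in $n$, and the constants are too large to give numerical guarantees at the dimension of CIFAR-10. Finally, Theorem~\ref{th-5} loses polynomial factors in $\ln N$, $1/\gamma$ and $1/r$. An exact characterization at polynomial width and constant $\gamma$ and $r$ remains open.

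\end{document}
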